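\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm}
\usepackage[margin=2.54cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\hX}{\hat X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Error Exponents for Clustering Sub-Gaussian\\
Mixture Models with Many Outliers}
\author{Claude}
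\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how well the clusters of a sub-gaussian mixture in $\mathbb R^d$ can be recovered when $m$ of the $N$ observations are outliers. Srivastava, Sarkar and Hanasusanto proved that a rounded kernel matrix estimates the inlier part of the clustering matrix at the rate $\exp(-\snr^2/64)$, for every $m$, provided that $\snr\ge 8\sqrt d$. Later work reached the outlier-free exponent $1/8$, but only for $m$ below the size $n_{\min}$ of the smallest cluster. We determine the optimal exponent beyond this point. It equals $1/8$ up to $m=2n_{\min}$, drops there to $1/16$, and never drops again. If the estimate must be a partition, or merely positive semidefinite, the exponent is instead $1/(8L^2)$, where $L=\max\{1,\lfloor m/n_{\min}\rfloor\}$. We attain these exponents in polynomial time, prove matching lower bounds, and obtain the sharp thresholds for exact recovery. We also show that, for large enough clusters and without computational constraints, the right separation condition is $\snr^2\gtrsim\min\{d,\log(N/n_{\min})\}$.
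\end{abstract}

\section{Introduction}

Data collected for clustering often contain points that belong to no cluster, and these points may be more numerous than some of the groups of interest. We consider $n$ inliers drawn from $r$ sub-gaussian distributions in $\mathbb R^d$, together with $m$ outliers of arbitrary distribution. The means are at least $\Delta$ apart, the noise level is $\sigma$, and $\snr=\Delta/\sigma$. The aim is to recover the clustering matrix $X^0_{\cI}$, which records the pairs of inliers that share a cluster.

\citet{ssh} estimate this matrix by rounding a Gaussian kernel matrix, a procedure they call Robust-LP. Their main result (Theorem~1 there) states that if $\snr\ge8\sqrt d$, then with probability at least $1-2r/n_{\min}$,
\begin{equation}\label{eq:old}
\|\hX_{\cI}-X^0_{\cI}\|_1\le Cn^2\max\Big\{\exp\Big(-\frac{\snr^2}{64}\Big),\frac{\log n_{\min}}{n_{\min}}\Big\}.
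\end{equation}
They also show that tuning lowers $64$ to $33$. The bound holds for every $m$. Without outliers the optimal constant is $8$ \citep{lu}, so it is natural to ask how much of the gap the outliers really cause.

A small example shows that they cause part of it. Place three Gaussian groups of equal size at $0$, $\Delta/2$ and $\Delta$ on a line. The outer groups may be clusters and the middle one outliers. The middle group may equally well be a cluster and the outer ones outliers. Two points observed near $\Delta/4$ and $3\Delta/4$ must be separated if they come from the outer groups, and joined if they come from the middle one. Each case has probability about $\exp(-\snr^2/16)$. With more outliers the two outer groups can be connected by a longer chain. A partition has to cut the chain somewhere, although the pairwise decisions become no harder. We prove that these examples are the worst possible.

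\subsection{Our Contributions}

Let $N=n+m$ and $K=N/n_{\min}$. Table~\ref{tab} gives the resulting phase diagram.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{All estimators}&\multicolumn{2}{c}{Partitions, PSD estimators}\\
$L=\max\{1,\lfloor m/n_{\min}\rfloor\}$&$\kappa$&exact recovery&$\kappa$&exact recovery\\
\midrule
$L=1$&$1/8$&$8\log n$&$1/8$&$8\log n$\\
$L\ge2$&$1/16$&$32\log n$&$1/(8L^2)$&$8L^2\log n$\\
\bottomrule
\end{tabular}
\caption{The critical value of $\snr^2$ for exact recovery and, below that value, the exponent $\kappa$ in the minimax error $n^2\exp(-(1+o(1))\kappa\,\snr^2)$. Corollary~\ref{cor} gives the precise statement.}\label{tab}
\end{table}

\begin{enumerate}
\item For every $m$, we improve the exponent in \eqref{eq:old} to $1/16$. We also weaken the separation condition to $\snr^2\gtrsim\min\{d,\log K+Kd/n_{\min}\}$. With $K$ in place of $\log K$, the estimator runs in polynomial time (Theorem~\ref{thm:matrix}).
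\item Under the same kind of condition on $\snr/L$, we compute a partition into at most $r+L$ groups whose misclassification exponent is $1/(8L^2)$ (Theorem~\ref{thm:labels}). In particular, the outlier-free exponent persists up to twice the usual breakdown point.
\item We prove that every entry of Table~\ref{tab} is optimal, even for one-dimensional Gaussian noise (Theorem~\ref{thm:lower}). We also prove that the order $\min\{d,\log K\}$ of the squared separation cannot be improved (Proposition~\ref{prop:sep}).
\end{enumerate}

The guarantees that do not require $\snr^2\gtrsim d$ assume that the outliers are independent of the inlier noise. The others allow outliers chosen after seeing the inliers. Like the tuning of Robust-LP, our procedures use $\Delta$. They also use $\sigma$, and most of them use a lower bound on $n_{\min}$. None of them needs $r$.

\subsection{Related Work}

Without outliers, \citet{lu} identify the minimax exponent $1/8$ and show that Lloyd's algorithm attains it. For balanced clusters they require $\snr^2\gg K(1+d/n_{\min})$, which also suffices for our polynomial-time matrix estimator. \citet{loffler} and \citet{zhang} obtain the same exponent for spectral clustering, the latter by a leave-one-out analysis. \citet{fei} and \citet{giraud} prove exponential rates for semidefinite programs. \citet{ndaoud} and \citet{chen} find the threshold for exact recovery, which is $\snr^2\sim8\log n$ in moderate dimension.

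The closest results with outliers are those of \citet{jyk} and \citet{jfk}. The first attain the exponent $1/8$ against $m\le(1-\delta)n_{\min}$ adversarial outliers, given a suitable initialization and $\snr^2\gg Kd/\delta$. The second add a provable initialization and treat general tails, for bounded $r$ and $d$. \citet{dklp} cluster mixtures with bounded covariances to constant accuracy. They tolerate a number of outliers that is a small multiple of $n_{\min}$, and they too allow more than $r$ output groups. None of these results covers $m\ge n_{\min}$.

That range has been studied for the estimation of the means, under the name of list-decodable learning \citep{csv,dks,scv,sift}. In particular, \citet{dmitriev} return $r+O(m/n_{\min})$ candidate means with errors of optimal order. These works do not give clustering exponents. For that purpose the constant in the list size matters, since each additional candidate changes the exponent. To our knowledge, no sharp exponent or recovery threshold was known for $m\ge n_{\min}$.

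Several of our tools are borrowed. The two list decoders are versions of the resilience method of \citet{scv} and of the SIFT filter of \citet{sift}. Shortening a list by one-dimensional tests comes from \citet{dks}; see also \citet{dmitriev}. Our denoiser is the $Q$-aggregation estimator of \citet{dai}, which we analyze by Maurey's sampling argument \citep{pisier}. The two are combined for another purpose by \citet{bellec}. Proposition~\ref{prop:hash} uses the hash functions of \citet{datar}. Finally, bridging clusters by chains of points is a known attack on single linkage \citep{biggio}. Our lower bound measures its effect on all estimators.

\subsection{Paper Organization}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:alg} describes the estimators. Section~\ref{sec:results} outlines the analysis and states the upper and lower bounds. The longer proofs are in the appendix.

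\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|A\|_1=\sum_{ij}|A_{ij}|$. The average of vectors $y_i$ over $i\in T$ is $\bar y_T$. The upper tail of the standard normal law is $\bar\Phi$, and PSD means positive semidefinite. The letter $C$ denotes sufficiently large universal constants. Eigendecompositions and convex quadratic programs count as polynomial-time operations. All ties are broken by fixed rules.

\subsection{Problem Setup}

We observe $y_1,\dots,y_N\in\mathbb R^d$. An unknown set $\cI$ of $n$ inliers is divided into clusters $\cC_1,\dots,\cC_r$, with $r\ge2$. An inlier $i\in\cC_k$ has label $\phi_i=k$ and satisfies $y_i=\mu_k+\xi_i$. The vectors $\xi_i$ are independent and $\sigma$-sub-gaussian, meaning that
\[
\EE e^{\ip{v}{\xi_i}}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d.
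\]
This is the property of $\sigma_{\max}$ used in the proofs of \citet{ssh}. We treat the labels as fixed; random labels are covered by conditioning on them. We assume that $\|\mu_k-\mu_l\|\ge\Delta$ for $k\ne l$, and that $|\cC_k|\ge s$ for a known integer $s\ge6$. From now on,
\[
\snr=\Delta/\sigma,\qquad K=N/s\ge r.
\]

The other $m=N-n$ points are outliers. We call them \emph{oblivious} if they are independent of $(\xi_i)_{i\in\cI}$. Their joint law is otherwise unrestricted and may depend on all the parameters. We call them \emph{adaptive} if they may also depend on the noise.

For $i,j\in\cI$ let $X^0_{ij}=\mathbf 1\{\phi_i=\phi_j\}$. An estimator, possibly randomized, returns a symmetric matrix $\hX\in[0,1]^{N\times N}$. Its error is
\[
\err(\hX)=\|\hX_{\cI}-X^0_{\cI}\|_1,
\]
where the subscript restricts both indices to $\cI$. We identify a partition with its clustering matrix, which is PSD.

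\section{Robust Clustering Formulation}\label{sec:alg}

Fix a confidence parameter $x\ge1$, a slack $\delta\in(0,1]$ and an integer $q\ge2$. Set
\begin{equation}\label{eq:params}
b=\frac{\delta s}{16K},\qquad
h=2\sigma\sqrt{\log\frac{2eN}{b}+\frac{d+x}{b}},\qquad
\tau=8\sigma\sqrt{1+\frac{d+x}{s}}.
\end{equation}

Both algorithms start from a \emph{list decoder}. This is a deterministic map from $N$ points to a set of at most $4K$ candidates, meant to include a point within a known radius $\rho$ of each mean. Section~\ref{sec:dim} constructs an exhaustive decoder and a spectral one. For $J\subseteq[N]$, let $\cL^J$ be the output of the decoder after the points indexed by $J$ have been replaced by $0$.

We use the list to denoise the data. Moving a point to its nearest candidate would be too crude, because a false candidate can double the displacement caused by the noise. Instead, for a probability vector $\lambda$ on a list $\cL$, put $c_\lambda=\sum_{c\in\cL}\lambda_c\,c$ and solve the convex program
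\begin{equation}\label{eq:Q}
\underset{\lambda}{\text{minimize}}\quad
\Big(1-\frac2q\Big)\|y-c_\lambda\|^2+\frac2q\sum_{c\in\cL}\lambda_c\|y-c\|^2 .
\end{equation}
Let $\Psi_{\cL}(y)=c_{\hat\lambda}$ for a minimizer $\hat\lambda$, and let $\Psi_{\cL}(y)=y$ if $\cL$ is empty. For $i\in J$ we write $\tilde y_i^J=\Psi_{\cL^J}(y_i)$.

\begin{algorithm}[h]
\caption{Denoised rounding}\label{alg:matrix}
Set $\hX_{ii}=1$ for all $i$. For each pair $J=\{i,j\}$ with $i\ne j$, set
$\hX_{ij}=\mathbf 1\{\|\tilde y_i^J-\tilde y_j^J\|<\Delta/2\}$.
\end{algorithm}

Rounding a Gaussian kernel matrix amounts to thresholding distances. Algorithm~\ref{alg:matrix} is therefore Robust-LP applied to denoised pairs. Its output need not be a partition. Algorithm~\ref{alg:labels} produces a partition, given a bound $L$ on the number of false clusters that the outliers can form.

\begin{algorithm}[h]
\caption{Pruned linkage}\label{alg:labels}
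\textbf{Input:} the data and an integer $L\ge1$. Put $\cL=\cL^{\emptyset}$, $t=\rho+h$ and $\Delta'=\Delta-10t$.
\begin{enumerate}\itemsep0pt
\item For $c\in\cL$ let $\cP_c=\{i\in[N]:\ip{y_i-c}{c'-c}\le t\|c'-c\|\text{ for all }c'\in\cL\}$. Among the candidates with $|\cP_c|\ge(1-\delta/2)s$, greedily choose a maximal set $\cL^*$ whose pairwise distances exceed $4t$.
\item Call $a\in\cL^*$ \emph{admissible} if at most $L$ other points of $\cL^*$ are at distance less than $\Delta'$ from $a$.
\item Join two admissible points if their distance is less than $\Delta'/L$.
\item Let the label $\hat\phi_i$ be the connected component of the admissible point nearest to $\tilde y_i^{\{i\}}$. If no point is admissible, return a single group.
\end{enumerate}
\end{algorithm}

Step 2 is needed for the sharp constant. Without it, $L$ false candidates could connect two true means by $L+1$ links of length $\Delta/(L+1)$. An interior point of such a chain has too many neighbors to be a true mean, so it can safely be ignored.

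\section{Main Results}\label{sec:results}

The analysis has two parts. We first show that a denoised point has essentially the tail of one-dimensional noise, wherever the false candidates lie. We then show, deterministically, that Algorithm~\ref{alg:labels} keeps the true means in different components. Both parts use one event, which involves only the inlier noise. Fix subsets $S_k\subseteq\cC_k$ of size $s$.

\begin{lemma}\label{lem:good}
With probability at least $1-(r+1)e^{-x}$, the following event $\cG$ holds:
\begin{itemize}\itemsep0pt
\item[\rm(G1)] $\|\bar\xi_T\|\le h$ for every $T\subseteq\cI$ with $|T|\ge b$;
\item[\rm(G2)] $\sum_{i\in S_k}\xi_i\xi_i^\top\preceq(s/2)\tau^2I$ for every $k\in[r]$.
\end{itemize}
\end{lemma}

We say that a decoder \emph{has radius $\rho$} if, on $\cG$ and for all values of the outliers, each list $\cL^J$ with $|J|\le2$ contains a point within distance $\rho$ of each $\mu_k$. Define the effective dimension
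\begin{equation}\label{eq:D}
D=\log\frac K\delta+\frac{K(d+x)}{\delta s}+
\begin{cases}
0&\text{for the exhaustive decoder},\\
\min\{d,K\}&\text{for the spectral (polynomial-time) decoder}.
\end{cases}
\end{equation}
By \eqref{eq:params} and the radii in Proposition~\ref{prop:list} below,
\begin{equation}\label{eq:radius}
\rho+h\le C\sigma\sqrt D,\qquad \log(4K)\le3D .
\end{equation}

The next lemma says that the denoiser sees the noise only through a few directions, and amplifies it by at most $q/(q-1)$.

\begin{lemma}\label{lem:Q}
Suppose that $\cL$ contains a point within distance $\rho$ of $\mu$. There is a set $V$ of at most $|\cL|^q$ vectors of norm at most one, depending only on $\cL$ and $\mu$, such that for all $\xi\in\mathbb R^d$,
\[
\|\Psi_{\cL}(\mu+\xi)-\mu\|\le3\rho+\frac q{q-1}\max_{v\in V}\ip v\xi .
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let the outliers be oblivious. For $J\subseteq\cI$ with $|J|\in\{1,2\}$ and $u>0$,
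\[
\PP\Big(\cG,\ \sum_{i\in J}\|\tilde y_i^J-\mu_{\phi_i}\|\ge3\rho|J|+u\Big)
\le(4K)^{q|J|}\exp\Big(-\frac{(1-1/q)^2u^2}{2|J|\sigma^2}\Big).
\]
\end{lemma}
\begin{proof}
The list $\cL^J$ is independent of $(\xi_i)_{i\in J}$. Replace $\cG$ by the larger event that $\cL^J$ has a point within $\rho$ of every mean, and condition on $\cL^J$. Lemma~\ref{lem:Q} gives fixed sets $V_i$, $i\in J$. The event in question forces $\sum_{i\in J}\ip{v_i}{\xi_i}\ge(1-1/q)u$ for some choice of $v_i\in V_i$. There are at most $(4K)^{q|J|}$ choices, and each sum is $\sigma\sqrt{|J|}$-sub-gaussian.
\end{proof}

For the second part, we count the false candidates exactly.

\begin{lemma}\label{lem:prune}
On $\cG$, the set $\cL^*$ contains points $a_1,\dots,a_r$ with $\|a_k-\mu_k\|\le5t$. Moreover, $|\cL^*|\le r+L_0$ for every integer $L_0\ge0$ such that $m\le(1-\delta)(L_0+1)s$.
\end{lemma}

\begin{lemma}\label{lem:link}
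Suppose that $\cG$ holds, $m\le(1-\delta)(L+1)s$ and $\Delta'>0$. Then $a_1,\dots,a_r$ are admissible and lie in distinct components. If $\|z-\mu_k\|<\Delta/(2L)-10t$, then the admissible point nearest to $z$ lies in the component of $a_k$.
\end{lemma}
\begin{proof}
The points $a_k$ are at mutual distance at least $\Delta'$, and $\cL^*$ has at most $L$ further points. So each $a_k$ is admissible.

Suppose that a simple path $u_0,\dots,u_T$ joins $a_k$ to $a_l$, where $k\ne l$. Its edges are shorter than $\Delta'/L$, so $T\ge L+1$. Each of the $L+1$ points $u_0,u_2,\dots,u_{L+1}$ is at most $L$ edges from $u_1$, and hence at distance less than $\Delta'$ from it. This contradicts the admissibility of $u_1$.

Finally, $\|z-a_k\|<\Delta/(2L)-5t\le\Delta'/(2L)$. The nearest admissible point $a$ therefore satisfies $\|a-a_k\|\le2\|z-a_k\|<\Delta'/L$.
\end{proof}

\subsection{Estimation error}

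Our first theorem places no restriction on the number of outliers. In it one may take $\delta=1$.

\begin{theorem}[Estimation error for any number of outliers]\label{thm:matrix}\leavevmode
\begin{itemize}
\item[\rm(a)] Let the outliers be adaptive and let $\snr>\sqrt{2d}$. Put $\hX_{ij}=\mathbf 1\{\|y_i-y_j\|<(\Delta+\sigma\sqrt{2d})/2\}$. Each entry of $\hX_{\cI}$ is wrong with probability at most
\[
p_0=\exp\big(-(\snr-\sqrt{2d})^2/16\big),
\]
and $\err(\hX)\le2n^2p_0+2nx$ with probability at least $1-e^{-x}$.
\item[\rm(b)] Let the outliers be oblivious, let $\epsilon\in(0,1)$, and suppose that $\snr^2\ge C\epsilon^{-2}D$. Then Algorithm~\ref{alg:matrix} with $q=\lceil8/\epsilon\rceil$ satisfies, for all $i,j\in\cI$,
\[
\PP\big(\cG,\ \hX_{ij}\ne X^0_{ij}\big)\le\exp\Big(-(1-\epsilon)\frac{\snr^2}{16}\Big).
\]
In particular, $\EE\,\err(\hX)\le n^2\big(e^{-(1-\epsilon)\snr^2/16}+(r+1)e^{-x}\big)$.
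\end{itemize}
\end{theorem}

\begin{remark}
Part (a) is Robust-LP with a different threshold. Under the hypothesis $\snr\ge8\sqrt d$ of \eqref{eq:old}, it gives $p_0\le\exp(-\snr^2/24)$. Taking $x=\log n$ thus yields \eqref{eq:old} with $24$ in place of $64$. Part (b) dispenses with the condition $\snr\gtrsim\sqrt d$. If $X^0$ is extended by zeros to the outliers, then
\[
\frac{\|\hX-X^0\|_1}{\|X^0\|_1}\le\frac{r\,(\err(\hX)+2mN)}{n^2},
\]
so the relative error bound of \citet{ssh} improves in the same way.
\end{remark}

\subsection{Rounding error}

We now turn to labels. Once $m\ge s$, the outliers can imitate a whole cluster far from the others, so we must allow more than $r$ groups.

\begin{theorem}[Misclassification error]\label{thm:labels}
Let $L\ge1$ be an integer with $m\le(1-\delta)(L+1)s$, and let $\epsilon\in(0,1)$. Suppose that the outliers are oblivious and that $\snr^2\ge C\epsilon^{-2}L^2D$. Run Algorithm~\ref{alg:labels} with $q=\lceil8/\epsilon\rceil$. On $\cG$ it forms at most $r+L$ components, and exactly $r$ if $m\le(1-\delta)s$. There is an injection $\pi$ from $[r]$ to the components, defined on $\cG$, such that for every $i\in\cI$,
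\begin{equation}\label{eq:labels}
\PP\big(\cG,\ \hat\phi_i\ne\pi(\phi_i)\big)\le\exp\Big(-(1-\epsilon)\frac{\snr^2}{8L^2}\Big).
\end{equation}
In particular, the partition satisfies $\EE\,\err(\hX)\le n^2\big(2e^{-(1-\epsilon)\snr^2/(8L^2)}+(r+1)e^{-x}\big)$.

The same conclusions hold for adaptive outliers if $\snr^2\ge C\epsilon^{-2}L^2(D+d)$ and Step~4 uses $y_i$ in place of $\tilde y_i^{\{i\}}$.
\end{theorem}

\begin{remark}
Every $m$ is covered by $L=\max\{1,\lfloor m/s\rfloor\}$ and $\delta=1-m/((L+1)s)$. The theorem also adds to what is known for $m\le(1-\delta)s$ adaptive outliers. With $x=s$ it needs $\snr^2\gg d+K(1+d/s)/\delta$ and no initialization, whereas \citet{jyk} need $\snr^2\gg Kd/\delta$ and an initialization. Their algorithm, on the other hand, does not use $\Delta$ or $\sigma$.
\end{remark}

When $L$ is too large for Theorem~\ref{thm:labels}, a partition can still be accurate, at a polynomial rate.

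\begin{proposition}\label{prop:hash}
Let the outliers be oblivious, let $m$ be arbitrary, and suppose that $\eta=\sqrt D/\snr\le1/2$. There is a randomized partition, computed in polynomial time from the points $\tilde y_i^{\{i\}}$, such that
$\EE\,\err(\hX)\le n^2\big(C\eta\log(1/\eta)+(r+1)e^{-x}\big)$.
\end{proposition}

\subsection{Dimensionality reduction for large $d$}\label{sec:dim}

\citet{ssh} reduce the dimension by principal components, under an eigenvalue condition that involves the number and the norms of the outliers. The following decoders need no such condition. Put $s_0=s-2$.

\emph{Exhaustive decoder.} Call a set $S\subseteq[N]$ of size $s_0$ \emph{resilient} if $\|\bar y_T-\bar y_S\|\le2h$ for every $T\subseteq S$ with $|T|\ge b$. Choose a maximal family of resilient sets whose means are more than $4h$ apart, and output these means. This takes exponential time.

\emph{Spectral decoder.} Let $p=\lceil8K\rceil$. If $d\le p$, put $P=I$. Otherwise start with weights $w_i=1$ and repeat the following steps.
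\begin{enumerate}\itemsep0pt
\item Let $W=\sum_iw_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\Sigma=\sum_iw_iy_iy_i^\top$. Put $P=\sum_{j\le p}v_jv_j^\top$, and stop if $\lambda_p\le4\tau^2\sqrt{NW}$.
\item Let $A=\sum_{j\le p}\lambda_j^{-1}v_jv_j^\top$, $f_i=y_i^\top Ay_i$ and $f_{\max}=\max\{f_i:w_i>0\}$. Multiply each $w_i$ by $1-f_i/f_{\max}$.
\end{enumerate}
In either case, let $R=8\tau\sqrt{\min\{d,K\}}$. Call $Py_i$ \emph{dense} if $\|Py_j-Py_i\|\le2R$ for at least $s/4$ indices $j$. Output a maximal set of dense points that are more than $4R$ apart.

\begin{proposition}\label{prop:list}
Both decoders always output at most $4K$ points. The exhaustive decoder has radius $5h$. The spectral decoder has radius $5R$ and runs in polynomial time.
\end{proposition}

This proposition adapts \citet{scv} and \citet{sift}. We include a proof because we need one deterministic statement for all clusters and all sets $J$. The theorems use only the size and the radius of the list, so other decoders can be substituted. We do not claim that the term $\min\{d,K\}$ in \eqref{eq:D} is optimal in polynomial time. For Gaussian noise and larger samples, higher moments give smaller radii \citep{dks}.

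\subsection{Optimality of the exponents and of the separation}

Fix $r,s,m,d,\Delta,\sigma$ and reveal them to the estimator. Consider all instances with $r$ clusters of size exactly $s$, noise $\mathcal N(0,\sigma^2I)$, separation at least $\Delta$, and $m$ oblivious outliers. Let $\cR$ be the supremum of $\EE\,\err(\hX)$ over these instances, and let $\cF$ be the supremum of $\PP(\err(\hX)>0)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\ell$ be an integer with $1\le\ell\le\max\{1,m/s\}$, and put $\omega=\bar\Phi(\snr/(2\ell))$. Suppose that $\snr\ge2\ell$ and $\omega s\ge8\log(6\ell+6)$.
\begin{itemize}\itemsep0pt
\item[\rm(a)] If $\ell\le2$, every estimator has $\cR\ge\omega^\ell s^2/16$ and $\cF\ge1/4$.
\item[\rm(b)] Every PSD estimator has $\cR\ge\omega s^2/(48\ell^2)$ and $\cF\ge1/(6\ell)$. Every estimator that returns a partition has $\cR\ge\omega s^2/(24\ell)$.
\end{itemize}
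\end{theorem}

\begin{corollary}\label{cor}
Fix $r\ge2$, $L\ge1$ and $\delta\in(0,1]$. Let $s\to\infty$ and $\snr\to\infty$, with $d=O(s)$, $\max\{1,\lfloor m/s\rfloor\}=L$ and $m\le(1-\delta)(L+1)s$. For the class of all estimators, put $\ell=\min\{L,2\}$ and $\kappa=1/(8\ell)$. For the class of PSD estimators and for the class of partitions, put $\ell=L$ and $\kappa=1/(8\ell^2)$. The following holds in each class.
\begin{itemize}\itemsep0pt
\item[\rm(i)] If $\limsup\snr^2/\log n<8\ell^2$, then $\inf\cR=n^2\exp(-(1+o(1))\kappa\,\snr^2)$, and $\inf\cF$ is bounded away from zero.
\item[\rm(ii)] If $\liminf\snr^2/\log n>8\ell^2$, then $\inf\cF\to0$.
\end{itemize}
The upper bounds are attained in polynomial time and hold for all $\sigma$-sub-gaussian noise.
\end{corollary}
\begin{proof}
Use the spectral decoder with $x=s$, so that $D=O(1)$, and let $\epsilon\to0$ slowly. Apply Theorem~\ref{thm:matrix}(b) for unrestricted estimators when $L\ge2$, and Theorem~\ref{thm:labels} in all other cases.

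In case (i) we have $\snr^2=O(\log s)$, so the term $(r+1)e^{-s}$ is negligible. Also $\omega=\exp(-(1+o(1))\snr^2/(8\ell^2))$ and $\omega s\to\infty$. Theorem~\ref{thm:lower} therefore gives the matching lower bounds. In case (ii), take a union bound on $\cG$, over the $n^2$ pairs in Theorem~\ref{thm:matrix}(b) or over the $n$ points in \eqref{eq:labels}.
\end{proof}

\begin{remark}
\citet{ssh} also study a semidefinite relaxation, Robust-SDP. A bound of the form \eqref{eq:old}, with no term in $m$, cannot hold for it or for any other PSD estimator. Take $r=4$, $d=1$, $m=3s$ and a large fixed $\snr$, and let $s\to\infty$. Theorem~\ref{thm:lower}(b) limits the exponent to $1/72$, which is smaller than $1/64$.
\end{remark}

\begin{remark}
If $m\ge s\,\snr/2$, $\snr\ge3$ and $s\ge C\log\snr$, we may take $\ell=\lfloor\snr/2\rfloor$, so that $\omega\ge\bar\Phi(2)$. Every partition then has $\cR\ge s^2/(C\,\snr)$, and no exponential rate is possible. Proposition~\ref{prop:hash} matches this up to a factor $O(\log^{3/2}\snr)$ when $r$ is fixed, $K$ is polynomial in $\snr$, and $s\ge K(d+\log\snr)$.
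\end{remark}

Our last result concerns the separation condition.

\begin{proposition}\label{prop:sep}
Enlarge the class of instances by allowing any $\sigma$-sub-gaussian noise that is identically distributed within each cluster. If $k=\min\{d,\lfloor\log_2(m/s)\rfloor-1\}\ge1$ and $\snr^2\le2k$, then every estimator has $\cR\ge s^2/8$.
\end{proposition}

For a fixed number of equal clusters with $s\ge K(d+x)$, Theorem~\ref{thm:matrix} and Proposition~\ref{prop:sep} show that the critical order of $\snr^2$ is $\min\{d,\log K\}$. In that setting, the condition $\snr\gtrsim\sqrt d$ is necessary only when $m/s$ is exponential in $d$.

\appendix
\numberwithin{equation}{section}

\section{Background on Tail Bounds}

Let $\zeta\in\mathbb R^d$ be $\sigma$-sub-gaussian, let $\|v\|\le1$, and let $z>0$. Then
\begin{equation}\label{eq:tails}
\PP\big(\ip v\zeta\ge\sigma z\big)\le e^{-z^2/2},\qquad
\PP\big(\|\zeta\|\ge\sigma(\sqrt d+z)\big)\le e^{-z^2/2}.
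\end{equation}
The first inequality is Chernoff's bound. The second follows from the inequality $\PP(\|\zeta\|^2>\sigma^2(d+2\sqrt{du}+2u))\le e^{-u}$, $u>0$, of \citet{hsu}. We also use Chernoff's bound $\PP(B\le\EE B/2)\le e^{-\EE B/8}$ for a binomial variable $B$.

\section{Proof of Lemma \ref{lem:good}}

If $|T|=j\ge b$, then $\bar\xi_T$ is $\sigma/\sqrt j$-sub-gaussian. Put $u=x+j\log(2eN/j)$. By \eqref{eq:tails}, with probability at least $1-e^{-u}$,
\[
\|\bar\xi_T\|^2\le\sigma^2(2d+4u)/j\le h^2 .
\]
There are at most $(eN/j)^j$ sets of size $j$. So (G1) fails with probability at most $\sum_{j\ge1}2^{-j}e^{-x}=e^{-x}$.

For a unit vector $v$, the vector $(\ip v{\xi_i})_{i\in S_k}\in\mathbb R^s$ is $\sigma$-sub-gaussian. Put $u=x+d\log5$, and apply \eqref{eq:tails} on a $1/2$-net of the unit sphere with at most $5^d$ points. With probability at least $1-e^{-x}$, the matrix with rows $\xi_i$, $i\in S_k$, has operator norm at most $2\sigma(\sqrt s+\sqrt{2u})$. The square of this bound is at most $32\sigma^2(s+d+x)=s\tau^2/2$. A union bound over $k$ gives (G2). \qed

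\section{Proof of Lemma \ref{lem:Q}}

Program \eqref{eq:Q} is invariant under a common translation of $y$ and $\cL$. We may therefore assume that $0\in\cL$ and $\|\mu\|\le\rho$. Let $V$ consist of the vectors $\bar c/\|\bar c\|$, where $\bar c$ ranges over the averages of $q$-tuples from $\cL$ and $0/0=0$. Then $|V|\le|\cL|^q$, and $Z=\max_{v\in V}\ip v\xi$ is nonnegative because $0\in V$.

Put $y=\mu+\xi$, $\tilde y=c_{\hat\lambda}$ and $M=\sum_c\hat\lambda_c\|c\|^2$. Move a fraction $\theta$ of the mass of $\hat\lambda$ to the candidate $0$. The objective becomes
\[
\|y\|^2-2(1-\theta)\ip y{\tilde y}+\Big(1-\frac2q\Big)(1-\theta)^2\|\tilde y\|^2+\frac2q(1-\theta)M .
\]
Its derivative at $\theta=0$ is nonnegative, so
\begin{equation}\label{eq:first}
\ip y{\tilde y}\ge\Big(1-\frac2q\Big)\|\tilde y\|^2+\frac Mq .
\end{equation}

Let $\bar c$ be the average of $q$ independent draws from $\hat\lambda$, and take expectations over these draws only. Then $\EE\bar c=\tilde y$, and
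\[
U^2:=\EE\|\bar c\|^2=\Big(1-\frac1q\Big)\|\tilde y\|^2+\frac Mq\ge\|\tilde y\|^2 .
\]
The right side of \eqref{eq:first} equals $U^2-\|\tilde y\|^2/q$, which is at least $(1-1/q)U^2$. The left side equals $\EE\ip y{\bar c}$, which is at most $(\rho+Z)\,\EE\|\bar c\|\le(\rho+Z)U$. Hence $\|\tilde y\|\le U\le\frac q{q-1}(\rho+Z)$. The claim follows because $\|\mu\|\le\rho$ and $q/(q-1)\le2$. \qed

\section{Proof of Lemma \ref{lem:prune}}

Property (G1) implies that, simultaneously for all unit vectors $v$,
\begin{equation}\label{eq:half}
\big|\{i\in\cI:\ip v{\xi_i}>h\}\big|<b .
\end{equation}
Choose $c_k\in\cL$ with $\|c_k-\mu_k\|\le\rho$. Suppose that $i\in\cC_k$ violates the constraint of $\cP_{c_k}$ indexed by $c'$. Then $\ip v{\xi_i}>t-\rho=h$, where $v=(c'-c_k)/\|c'-c_k\|$. By \eqref{eq:half},
\[
|\cP_{c_k}|\ge s-4Kb=(1-\delta/4)s .
\]
By maximality, some $a_k\in\cL^*$ is within $4t$ of $c_k$, and hence within $5t$ of $\mu_k$.

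Call $c\in\cL^*$ \emph{spurious} if $\|c-c_k\|>2t$ for all $k$. The points of $\cL^*$ are more than $4t$ apart, so at most $r$ of them are not spurious. Let $c$ be spurious, let $i\in\cP_c\cap\cC_k$, and put $v=(c-c_k)/\|c-c_k\|$. The constraint of $\cP_c$ indexed by $c_k$ gives $\ip{y_i-c}{v}\ge-t$. Therefore
\[
\ip{y_i-c_k}{v}\ge\|c-c_k\|-t>t,
\]
and so $\ip v{\xi_i}>h$. By \eqref{eq:half}, $\cP_c$ contains fewer than $rb\le\delta s/16$ inliers. Since $|\cP_c|\ge(1-\delta/2)s$, it contains more than $(1-\delta)s$ outliers.

If $c\ne c'$ and $i\in\cP_c\cap\cP_{c'}$, adding the two corresponding constraints gives $\|c-c'\|\le2t$. So the sets $\cP_c$, $c\in\cL^*$, are disjoint. The existence of $L_0+1$ spurious candidates would thus force $m>(1-\delta)(L_0+1)s$. \qed

\section{Proof of Theorem \ref{thm:matrix}}

\emph{Part (a).} Put $z=(\snr-\sqrt{2d})/(2\sqrt2)$, so that $p_0=e^{-z^2/2}$. The threshold equals both $\sqrt2\sigma(\sqrt d+z)$ and $\Delta-\sqrt2\sigma z$. For $i\ne j$, the vector $\zeta=\xi_i-\xi_j$ is $\sqrt2\sigma$-sub-gaussian. An error within a cluster requires $\|\zeta\|\ge\sqrt2\sigma(\sqrt d+z)$. An error between clusters requires $\ip v\zeta>\sqrt2\sigma z$, where $v$ is the unit vector along $\mu_{\phi_j}-\mu_{\phi_i}$. By \eqref{eq:tails}, each event has probability at most $p_0$.

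For the deviation bound we use the averaging argument of \citet{hoeffding}. Number the inliers from $1$ to $n$. For $a\in[n]$, let $B_a$ count the wrong pairs $\{i,j\}$ with $i\ne j$ and $i+j\equiv a\pmod n$. The pairs in one residue class are disjoint, so
\[
\EE e^{B_a}\le(1+(e-1)p_0)^{n/2}\le e^{np_0}.
\]
Since $\err(\hX)=2\sum_aB_a$, Jensen's inequality gives $\EE\exp(\err(\hX)/(2n))\le e^{np_0}$. Markov's inequality finishes the proof.

\medskip\noindent
\emph{Part (b).} Let $J=\{i,j\}$ with $i\ne j$. Either kind of error implies
\[
\|\tilde y_i^J-\mu_{\phi_i}\|+\|\tilde y_j^J-\mu_{\phi_j}\|\ge\Delta/2 .
\]
Put $u=\Delta/2-6\rho$. By \eqref{eq:radius}, the hypothesis and $q\le9/\epsilon$, we have $u\ge(1-\epsilon/8)\Delta/2$ and $2q\log(4K)\le\epsilon\,\snr^2/32$. Lemma~\ref{lem:tail} bounds the probability by
\[
\exp\Big(\frac{\epsilon\,\snr^2}{32}-\Big(1-\frac\epsilon8\Big)^4\frac{\snr^2}{16}\Big)
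\le\exp\Big(-(1-\epsilon)\frac{\snr^2}{16}\Big).
\]
Summing over pairs and using Lemma~\ref{lem:good} gives the bound on the expectation. \qed

\section{Proofs of Theorem \ref{thm:labels} and Proposition \ref{prop:hash}}

\begin{proof}[Proof of Theorem \ref{thm:labels}]
By \eqref{eq:radius} and the hypothesis,
\[
13t\le\frac\epsilon8\cdot\frac\Delta{2L},\qquad
q\log(4K)\le\frac\epsilon2\cdot\frac{\snr^2}{8L^2}.
\]
In particular $\Delta'>0$. Lemmas~\ref{lem:prune} and~\ref{lem:link} give the claims on the number of components. Let $\pi(k)$ be the component of $a_k$. By Lemma~\ref{lem:link}, $\pi$ is injective, and on $\cG$ a wrong label requires
\[
\|\tilde y_i^{\{i\}}-\mu_{\phi_i}\|\ge\frac\Delta{2L}-10t\ge3\rho+\Big(1-\frac\epsilon8\Big)\frac\Delta{2L}.
\]
Lemma~\ref{lem:tail} with $J=\{i\}$ gives \eqref{eq:labels}, because $(1-\epsilon/8)^4\ge1-\epsilon/2$. An entry of $\hX_{\cI}$ can be wrong only if one of its two labels is wrong. This gives the bound on the expectation.

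Lemmas~\ref{lem:prune} and~\ref{lem:link} hold on $\cG$ for all values of the outliers. In the adaptive variant, a wrong label therefore requires
\[
\|\xi_i\|\ge\frac\Delta{2L}-10t\ge\sigma\sqrt d+\Big(1-\frac\epsilon2\Big)\frac\Delta{2L},
\]
where the last step uses the stronger hypothesis. Now \eqref{eq:labels} follows from \eqref{eq:tails}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hash}]
Take $q=2$, and write $\tilde y_i=\tilde y_i^{\{i\}}$ and $e_i=\|\tilde y_i-\mu_{\phi_i}\|$. Integrating the bound of Lemma~\ref{lem:tail} and using \eqref{eq:radius} gives $\EE[e_i\mathbf 1_{\cG}]\le C\eta\Delta$.

Draw $H=\lceil\log_2(1/\eta)\rceil$ independent maps $z\mapsto\lfloor4\ip gz/\Delta+U\rfloor$, where $g\sim\mathcal N(0,I)$ and $U$ is uniform on $[0,1]$. Put $i$ and $j$ in the same group if every map takes the same value at $\tilde y_i$ and $\tilde y_j$.

One map separates $z$ from $z'$ with probability at most $4\|z-z'\|/\Delta$. So the probability that $\cG$ holds and a given pair within a cluster is split is at most $CH\eta$. If $\|z-z'\|\ge\Delta/2$, one map fails to separate them with probability at most $\PP(|\mathcal N(0,1)|<1/2)\le1/2$. So the probability that $\cG$ holds and a given pair from different clusters is joined is at most
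\[
2^{-H}+\PP(\cG,\ e_i+e_j>\Delta/2)\le C\eta .
\]
Sum over pairs and use Lemma~\ref{lem:good}.
\end{proof}

\section{Proof of Proposition \ref{prop:list}}

In this proof, $y_i$ denotes the input of the decoder. The bounds on the size and the running time hold for every input. For the radius, assume $\cG$, fix $J$ and $k$, and write $\mu=\mu_k$. Choose $S\subseteq S_k\setminus J$ with $|S|=s_0\ge s/2$.

\medskip\noindent
\emph{Exhaustive decoder.} By (G1), $S$ is resilient and $\|\bar y_S-\mu\|\le h$. By maximality, some output point is within $5h$ of $\mu$. Two resilient sets whose means are more than $4h$ apart share fewer than $b$ indices. If the family contained $M=\lceil4K\rceil$ sets, their union would have size at least
\[
Ms_0-\binom M2b\ge M\Big(\frac s2-2Kb\Big)\ge\frac{3Ms}{8}>N,
\]
which is impossible.

\medskip\noindent
\emph{Spectral decoder.} Each update sets a positive weight to zero, so there are at most $N$ updates. The balls of radius $2R$ about the output points are disjoint, and each holds at least $s/4$ projected points. So there are at most $4K$ output points.

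Suppose that $d>p$. Let $W_S=\sum_{i\in S}w_i$ and $\bar y=W_S^{-1}\sum_{i\in S}w_iy_i$. The weights lie in $[0,1]$, so (G2) gives
\begin{equation}\label{eq:scatter}
\sum_{i\in S}w_i(y_i-\bar y)(y_i-\bar y)^\top+W_S(\bar y-\mu)(\bar y-\mu)^\top
=\sum_{i\in S}w_i\xi_i\xi_i^\top\preceq s_0\tau^2I .
\end{equation}
We also have $W_S\,\bar y\bar y^\top\preceq\Sigma$. We claim that every update preserves the inequality
\begin{equation}\label{eq:inv}
W_S\ge s_0\sqrt{W/N}>0,
\end{equation}
which holds at the start. Note that \eqref{eq:inv} implies $W_S/W\ge s_0/\sqrt{NW}\ge1/(2K)\ge4/p$.

During an update, $A^{1/2}\Sigma A^{1/2}=P$. Hence $\sum_iw_if_i=p$ and $W_S\,\bar y^\top A\bar y\le1$. Using \eqref{eq:scatter} and $\lambda_p>4\tau^2\sqrt{NW}$, we get
\[
\sum_{i\in S}w_if_i\le1+s_0\tau^2\operatorname{Tr}A
\le1+\frac p4\cdot\frac{s_0}{\sqrt{NW}}\le\frac p2\cdot\frac{W_S}{W}.
\]
Put $\beta=p/(Wf_{\max})\in(0,1]$. The update multiplies $W$ by $1-\beta$. It multiplies $W_S$ by at least $1-\beta/2$, which is positive and at least $\sqrt{1-\beta}$. This proves the claim.

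At termination, \eqref{eq:inv} and $W\ge W_S$ give $W_S\ge s_0^2/N$. By \eqref{eq:scatter}, $\|\bar y-\mu\|^2\le2K\tau^2$. The stopping rule and \eqref{eq:inv} give
\[
W_S\|(I-P)\bar y\|^2\le\lambda_p\le4\tau^2\sqrt{NW}\le8K\tau^2W_S .
\]
Thus $\|(I-P)\mu\|^2\le18K\tau^2$, and
\[
\frac1{s_0}\sum_{i\in S}\|Py_i-\mu\|^2
=\|(I-P)\mu\|^2+\frac1{s_0}\sum_{i\in S}\|P\xi_i\|^2
\le(18K+p)\tau^2\le27K\tau^2 .
\]

If instead $d\le p\le9K$, then $P=I$ and the same average is at most $d\tau^2$. In both cases it is less than $R^2/2$. So at least $s_0/2\ge s/4$ projected points lie within $R$ of $\mu$, and each of them is dense. By maximality, some output point is within $5R$ of $\mu$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\emph{Symmetrization.} Apply the estimator to a uniformly permuted sample, and undo the permutation on its output. This increases neither $\cR$ nor $\cF$, and it preserves PSD matrices and partitions. We may therefore assume the following property.
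\begin{itemize}
\item[(S)] If the observations are independent, then any two pairs of distinct indices whose observations have the same pair of laws give entries of $\hX$ with the same law.
\end{itemize}
Indeed, some permutation that preserves the law of the sample maps the one pair to the other.

\medskip\noindent
\emph{Construction.} Let $v$ be a unit vector. For each integer $j$, let $f_j$ be the density of $\mathcal N(j\Delta v/\ell,\sigma^2I)$. For $0\le j\le\ell$, draw a block $B_j$ of $s$ independent points from $f_j$. A \emph{remote} block consists of $s$ further Gaussian points whose mean is at distance at least $\Delta$ from all the other means.

If $\ell\ge2$, add $r-1$ remote blocks and $m-\ell s$ fixed points. The resulting law arises from each of the following instances:
\begin{itemize}\itemsep0pt
\item $H_j$, for $0\le j\le\ell$: the clusters are $B_j$ and the $r-1$ remote blocks;
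\item $H_*$: the clusters are $B_0$, $B_\ell$ and $r-2$ of the remote blocks.
\end{itemize}
If $\ell=1$, add instead $r-2$ remote blocks and $m$ fixed points, and set $H_0=H_1=H_*$. Each instance has exactly $m$ outliers, and they are oblivious. Define
\[
\Lambda_j=\sum_{i,i'\in B_j}(1-\hX_{ii'}),\qquad
\Lambda_*=2\sum_{i\in B_0,\ i'\in B_\ell}\hX_{ii'} .
\]
Each of these variables is at most the error under the corresponding instance. So each has mean at most $\cR$, and each is positive with probability at most $\cF$.

\medskip\noindent
\emph{Marks.} Since $\int\min\{f_j,f_{j+1}\}=2\omega$, the function $\nu_j=\min\{f_j,f_{j+1}\}/(2\omega)$ is a density. Moreover $f_j\ge\omega\nu_{j-1}+\omega\nu_j$, and $\omega\le\bar\Phi(1)<1/4$. We can thus generate the points of $B_j$ independently in two stages. A point first receives the mark $-$, $+$ or $0$, with probability $\omega$, $\omega$ or $1-2\omega$. It is then drawn from $\nu_{j-1}$, from $\nu_j$ or from the normalized remainder, respectively. Given the marks, the $+$ points of $B_j$ and the $-$ points of $B_{j+1}$ have the same law.

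Let $\cE$ be the event that every $B_j$ has at least $\omega s/2$ points marked $+$, at least $\omega s/2$ marked $-$, and at least $s/4$ marked $0$. By Chernoff's bound,
\[
\PP(\cE)\ge1-3(\ell+1)e^{-\omega s/8}\ge1/2 .
\]
Fix marks in $\cE$, and write $\PP'$ and $\EE'$ for conditional probability and expectation. Choose indices $i_j^-,i_j^+,i_j^0\in B_j$ with the indicated marks. By (S), all pairs with given blocks and marks have the same conditional law as their representative.

\medskip\noindent
\emph{Part (a).} Choose a pair $e$ within a block and a pair $e'$ between $B_0$ and $B_\ell$:
\[
e=(i_0^0,i_0^+),\ e'=(i_0^0,i_1^-)\ \text{ if }\ell=1;\qquad
e=(i_1^-,i_1^+),\ e'=(i_0^+,i_2^-)\ \text{ if }\ell=2 .
\]
By (S), $\hX_e$ and $\hX_{e'}$ have the same conditional law. Counting both orders, each pair represents at least $\omega^\ell s^2/4$ entries. Therefore
\[
\EE'[\Lambda_{\ell-1}+\Lambda_*]\ge\frac{\omega^\ell s^2}4\,\EE'[1-\hX_e+\hX_{e'}]=\frac{\omega^\ell s^2}4,
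\]
\[
\PP'(\Lambda_{\ell-1}>0)+\PP'(\Lambda_*>0)\ge\PP'(\hX_e<1)+\PP'(\hX_{e'}>0)\ge1 .
\]
Integrating over $\cE$ gives $2\cR\ge\omega^\ell s^2/8$ and $2\cF\ge1/2$.

\medskip\noindent
\emph{Part (b).} Consider the path
\[
i_0^0,\ i_0^+,\ i_1^0,\ i_1^+,\ \dots,\ i_{\ell-1}^+,\ i_\ell^0 .
\]
It has $2\ell$ edges $e$. Let $e_*=(i_0^0,i_\ell^0)$, and put $\Gamma=\hX_{e_*}+\sum_e(1-\hX_e)$.

For a partition, transitivity gives $\Gamma\ge1$. A PSD estimate remains PSD when its diagonal is raised to one, and it is then the Gram matrix of unit vectors. The triangle and Cauchy--Schwarz inequalities for these vectors give
\[
1-\hX_{e_*}\le2\ell\sum_e(1-\hX_e).
\]
Hence $\Gamma\ge1/(2\ell)$ for every PSD estimate.

By (S), the entry at $(i_j^+,i_{j+1}^0)$ has the same conditional law as the entry at $(i_{j+1}^-,i_{j+1}^0)$. The $2\ell$ edges thus correspond to $2\ell$ disjoint classes of entries within blocks, each of size at least $\omega s^2/4$. The pair $e_*$ represents at least $s^2/8\ge\omega s^2/4$ of the entries counted in $\Lambda_*$. It follows that
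\[
\EE'\Big[\Lambda_*+\sum_{j=0}^\ell\Lambda_j\Big]\ge\frac{\omega s^2}4\,\EE'\Gamma .
\]
The unconditional mean of the sum on the left is at most $(\ell+2)\cR\le3\ell\cR$. Integrating over $\cE$ gives both bounds on $\cR$.

Finally, one of the $2\ell+1$ terms of $\Gamma$ is always positive. The conditional probability that a given term is positive is at most the conditional probability that the corresponding $\Lambda_j$ or $\Lambda_*$ is positive. Integrating over $\cE$ gives $(2\ell+1)\cF\ge1/2$. \qed

\section{Proof of Proposition \ref{prop:sep}}

Symmetrize the estimator as above. Draw $y_1,\dots,y_{m+s}$ independently and uniformly from $\{-\sigma,\sigma\}^k\times\{0\}^{d-k}$. This law is $\sigma$-sub-gaussian. Add $r-1$ remote blocks, each made of $s$ identical points. In one instance, the clusters are $\{1,\dots,s\}$ and the remote blocks. By (S),
\[
s(s-1)\,\EE[1-\hX_{12}]\le\cR .
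\]

Let $\cE$ be the event that $\|y_1-y_2\|^2\ge2k\sigma^2$ and that each of the values $y_1$ and $y_2$ occurs at least $s$ times among the first $m+s$ points. The first condition says that $y_1$ and $y_2$ differ in at least $k/2$ coordinates, which has probability at least $1/2$. Given $y_1$ and $y_2$, the number of further copies of each is binomial with mean at least $m2^{-k}\ge2s$. Since $s\ge6$,
\[
\PP(\cE)\ge\tfrac12\big(1-2e^{-s/4}\big)\ge\tfrac14 .
\]

Every realization $Y$ of the data in $\cE$ is itself a deterministic instance of the class, with zero noise and $m$ outliers. Its clusters are $s$ copies of $y_1$, $s$ copies of $y_2$, and $r-2$ of the remote blocks. They are separated because $\Delta^2\le2k\sigma^2$. By (S), $2s^2\,\EE[\hX_{12}\mid Y]\le\cR$ on $\cE$. Therefore
\[
\frac14\le\PP(\cE)\le\EE[1-\hX_{12}]+\EE[\hX_{12}\mathbf 1_{\cE}]
\le\frac{\cR}{s(s-1)}+\frac{\cR}{2s^2}\le\frac{2\cR}{s^2},
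\]
which gives $\cR\ge s^2/8$. \qed

\end{document}
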